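# Graph Laplacians either blow up or converge to a Laplace–Beltrami operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belkin and Niyogi proved that the Gaussian graph Laplacian of a uniform sample from a smooth compact manifold converges to the Laplace–Beltrami operator. Later versions of their theorem also take the manifold as given. We replace this hypothesis by a condition that is necessary and sufficient almost everywhere.

Let the data be drawn from any compactly supported doubling distribution, or from any compactly supported density on a Lipschitz submanifold. At almost every point there are only two possibilities. Either the graph Laplacian of some coordinate function is unbounded, or the distribution agrees, up to a part of density zero, with a $C^1$ density on a $C^2$ manifold, and the graph Laplacian converges to the weighted Laplace–Beltrami operator of that manifold.

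*Keywords:* Graph Laplacian; Manifold hypothesis; Second order rectifiability; Heat equation

## 1. Introduction

Laplacian-based learning methods are usually justified in two stages. One assumes that the data lie on a smooth manifold, and one then shows that the graph Laplacian approximates a differential operator on it. The graph Laplacian, however, can be computed from any sample. The distribution may be fractal, may have parts of several dimensions, or may live on a surface with a dense set of singularities.

It is therefore natural to ask for which distributions the graph Laplacian converges, and what its limit can be. We answer both questions, almost everywhere, for doubling distributions, a standard model of finite intrinsic dimension. Boundedness of the graph Laplacian on the coordinate functions already forces convergence on all $C^2$ functions. The dimension, the manifold, its curvature and the differentiability of the density are all conclusions of the theorem.

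### 1.1. Prior work

Our starting point is Theorem 3.1 of Belkin and Niyogi [5]. Nonuniform densities, uniform convergence and sharper rates were obtained in [9,11,16,17,27]. Recent work gives Berry–Esseen bounds [4] and allows other ambient metrics [29]. These papers assume a smooth manifold and a regular density. The bandwidth condition $nt^{1+k/2}\to\infty$ used below comes from the variance computation in this literature and is not new.

Boundaries, edges and intersections of smooth pieces are studied in [6], and spectral convergence on certain singular spaces in [1,8]. Pal [22] asks what the graph Laplace operator determines when a smooth manifold is given. We know of no earlier characterization of the distributions for which pointwise convergence holds.

The closest results come from geometric measure theory. Under density assumptions, small displacement of local centers of mass implies rectifiability. This is due to Mattila and Preiss [20] and to Mayboroda and Volberg, whose theorem is stated, and given a converse, by Villa [28]. Decompositions of doubling measures into rectifiable parts appear in [3], and the use of Gaussian moments goes back to Preiss [23]. Our Proposition 4.2 is a statement of this first order type. A Laplace–Beltrami operator requires one more derivative of both the set and the density, and obtaining it is our main task.

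Menne [21] proved second order rectifiability for integral varifolds of locally bounded first variation. We assume no first variation, but Section 4.6 adapts his method of gluing local approximations, which builds on [10].

Three other techniques are borrowed. Approximating a set by the zero set of a smooth map is familiar from manifold fitting [14]. Rescaling at a nearly extremal radius is a standard device of regularity theory [26]. Iterating propagation of smallness in time comes from observability theory for the heat equation [2].

## 2. Basic objects

Let $\mu$ be a Borel probability measure on $\mathbb R^N$ with compact support $S$. We write $\mathcal H^k$ for Hausdorff measure and $B_r=B(0,r)$. We assume one of the following.

**(D)** $\mu$ is doubling: $\mu(B(p,2r))\le C\mu(B(p,r))$ for all $p\in S$ and $r>0$.

**(L)** For some $1\le k\le N$, the set $S$ lies in a $k$-dimensional submanifold that is locally a Lipschitz graph, and $\mu\ll\mathcal H^k$.

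**Point cloud Laplacians.** For an i.i.d. sample $x_1,\dots,x_n$ from $\mu$, put $G_t(v)=e^{-|v|^2/4t}$ and
$$\mathbf L_n^tf(p)=\frac1n\sum_iG_t(x_i-p)\big(f(p)-f(x_i)\big),\qquad \mathbf R_n^tf(p)=\frac{\mathbf L_n^tf(p)}{\frac tn\sum_iG_t(x_i-p)}.$$
The first is the operator of [5]. The second is its random walk normalization, which does not refer to a dimension. A sequence $t_n\to0$ is *admissible at $p$* if $nt_n\,\mu(B(p,\sqrt{t_n}))\to\infty$.

**Functional approximation.** Let $u(z,t)=\int G_t(y-z)\,d\mu(y)$, and let $\langle\cdot\rangle_{z,t}$ be the average with respect to $G_t(y-z)\,d\mu(y)/u(z,t)$. Define
$$\mathbf R^tf(p)=\frac1t\langle f(p)-f(y)\rangle_{p,t},\qquad b_t(p)=\frac1t\langle y-p\rangle_{p,t}.$$
The components of $-b_t$ are the values of $\mathbf R^t$ on the coordinate functions. We call $p\in S$ *balanced* if $\sup_{0<t\le1}|b_t(p)|<\infty$.

**Weighted Laplacian.** Let $\mathcal M$ be a $C^2$ submanifold with tangent projection $\Pi$, second fundamental form $\mathrm{II}$ and mean curvature vector $\mathbf h=\operatorname{tr}\mathrm{II}$. For positive $\rho\in C^1(\mathcal M)$ and $f\in C^2(\mathbb R^N)$,
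$$\Delta_{\mathcal M,\rho^2}f=-\rho^{-2}\operatorname{div}_{\mathcal M}(\rho^2\nabla_{\mathcal M}f)=-\operatorname{tr}(\Pi D^2f)-(\mathbf h+2\nabla_{\mathcal M}\log\rho)\cdot\nabla f.\tag{1}$$
For constant $\rho$ this is the Laplace–Beltrami operator. In dimension zero it vanishes, and volume means counting measure.

## 3. Main result

**Theorem 3.1.** *Assume* (D) *or* (L). *For $\mu$-almost every $p$, exactly one of the following holds, according as $p$ is balanced or not.*

**(A)** *There are an integer $0\le k\le N$, a $k$-dimensional $C^2$ submanifold $\mathcal M\ni p$ and a positive $\rho\in C^1(\mathcal M)$ such that, in total variation,*
$$|\mu-\rho\operatorname{vol}_{\mathcal M}|\big(B(p,r)\big)=o(r^k).\tag{2}$$
*For every $f\in C^2(\mathbb R^N)$ and every $t_n\to0$ with $nt_n^{1+k/2}\to\infty$, we have in probability*
$$\frac{\mathbf L_n^{t_n}f(p)}{t_n(4\pi t_n)^{k/2}}\to\rho(p)\,\Delta_{\mathcal M,\rho^2}f(p),\qquad \mathbf R_n^{t_n}f(p)\to\Delta_{\mathcal M,\rho^2}f(p).\tag{3}$$

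**(B)** *There is a coordinate function $f$ such that, for every admissible sequence of the form $t_n=n^{-\beta}$, the sequence $\mathbf R_n^{t_n}f(p)$ is not bounded in probability.*

*Countably many pairs $(\mathcal M,\rho)$ suffice in* (A).

Every $0<\beta<2/(N+2)$ is admissible almost everywhere, since $\liminf_{r\to0}r^{-N}\mu(B(p,r))>0$ almost everywhere. If $\mu(B(p,r))\ge cr^k$ for small $r$, the bandwidth $t_n=n^{-1/(k+2+\alpha)}$ of [5] is admissible. The proof then shows that in case (B) the first expression in (3) is also unbounded in probability.

In Section 5 we recover the theorem of [5] at every point of a smooth manifold. We also show that (A) holds almost everywhere on convex hypersurfaces and on a class of varifolds, and that the dichotomy can fail if neither (D) nor (L) is assumed. Section 6 gives uniformity in $f$.

### 3.1. Boundedness and the heat equation

The idea is easiest to see when $\mu$ has a density on $\mathbb R^k$. Let $H_t(x)=(4\pi t)^{-k/2}e^{-|x|^2/4t}$. Then $b_t=2\nabla\log(H_t*\mu)$, so balance essentially says that $\nabla H_t*\mu$ is bounded on vertical lines over a measurable set. It gives no direct information over the gaps of that set.

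However, $H_t*\mu$ is an entire function of order two, and near a density point the gaps are small compared with their distance to the point. These two facts allow the bound to be carried across the gaps without loss (Lemma 7.3). Rescaling and uniqueness for the heat equation then turn boundedness into convergence.

In general we project $\mu$ onto a tangent plane. The projected kernel differs from the heat kernel by an error governed by the thickness of $\mu$ in the normal directions. This error depends on $t$ in a way that no solution of the heat equation can cancel, so balance controls the thickness as well.

## 4. Proof of the main results

### 4.1. Basic estimates

Let $c_t(z)=\langle y\rangle_{z,t}=z+tb_t(z)$ be the local center of mass.

**Lemma 4.1.** *Suppose that the doubling inequality holds at $p\in S$ for all radii. For $|z-p|\le\sqrt t$ and $j\ge1$,*
$$u(z,t)\asymp\mu(B(p,\sqrt t)),\qquad\langle|y-p|^j\rangle_{z,t}\le C_jt^{j/2},\qquad|D^jc_t(z)|\le C_jt^{(1-j)/2}.\tag{4}$$
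*Moreover, $2t\,Dc_t(z)$ is the covariance of $y$ under $\langle\cdot\rangle_{z,t}$, and $|\partial_tb_t(p)|\le Ct^{-3/2}$.*

**Proof.** The first two estimates follow by summing over dyadic annuli. The normalized weights form an exponential family with parameter $z/2t$, so $(2t)^jD^jc_t$ is the cumulant of order $j+1$. Finally, $\partial_tc_t(p)$ is the covariance of $y$ and $|y-p|^2/4t^2$, which is $O(t^{-1/2})$. □

Under (L) the lemma applies at almost every $p$, since there $\mu(B(p,r))\asymp r^k$ for $r\le1$.

### 4.2. Main proof

Once $k$ is known, write $U(z,t)=(4\pi t)^{-k/2}u(z,t)$. We will show that almost every balanced point admits $k,\mathcal M,\rho$, from a countable family, satisfying (2) and
$$U(p,t)\to\rho(p),\qquad\frac{\langle(y-p)^{\otimes2}\rangle_{p,t}}{2t}\to\Pi,\qquad b_t(p)\to\mathbf h+2\nabla_{\mathcal M}\log\rho\tag{5}$$
as $t\to0$. The argument has four steps.

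**Step 1.** Find the dimension and the tangent planes (Sections 4.3 and 4.4).

**Step 2.** Bound the thickness and the variation of the density (Section 4.5).

**Step 3.** Construct the $C^2$ manifold (Section 4.6).

**Step 4.** Identify the limit (Section 4.7).

**Proof of Theorem 3.1.** Fix $p$ as in Lemma 4.1 and $f\in C^2(\mathbb R^N)$, and write $u=u(p,t)$. The variables
$$\frac{G_t(x_i-p)}{u},\qquad\frac{G_t(x_i-p)(f(p)-f(x_i))}{tu}$$
have means $1$ and $\mathbf R^tf(p)$. By (4) their second moments are at most $1/u$ and $C/(tu)$. Along an admissible sequence, Chebyshev's inequality therefore gives
$$\frac{\mathbf L_n^tf(p)}{tu}=\mathbf R^tf(p)+o_{\mathbb P}(1),\qquad\mathbf R_n^tf(p)=\frac{\mathbf R^tf(p)+o_{\mathbb P}(1)}{1+o_{\mathbb P}(1)}.$$

If (2) and (5) hold, admissibility means $nt_n^{1+k/2}\to\infty$. Taylor's formula, (1) and (4) give $\mathbf R^tf(p)\to\Delta_{\mathcal M,\rho^2}f(p)$. This proves (A).

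If $p$ is not balanced, some coordinate of $b_t(p)$ is unbounded as $t\to0$. Let $t_n=n^{-\beta}$ be admissible. By Lemma 4.1 the oscillation of $b_t(p)$ on $[t_{n+1},t_n]$ is at most $C/(n\sqrt{t_n})\to0$. The same coordinate is thus unbounded along $t_n$, which proves (B).

The alternatives exclude each other because every small $\beta>0$ is admissible. □

### 4.3. The dimension

The balanced set is the union of the compact sets
$$E_\Lambda=\{q\in S:\ |b_t(q)|\le\Lambda\text{ for all }t\le1\},\qquad\Lambda\in\mathbb N.$$

**Proposition 4.2.** *Assume* (D), *and let $p\in E=E_\Lambda$ be a point of $\mu$-density one of $E$. There is a linear subspace $T$, of some dimension $k$, such that $\mu(B(p,r))=O(r^k)$ and $\operatorname{dist}(y-p,T)=o(|y-p|)$ as $y\to p$ in $S$.*

**Proof.** Take $p=0$. For $y\in S$, doubling gives $\mu(B(y,\varepsilon|y|))\ge c_\varepsilon\mu(B_{2|y|})$. Hence $\operatorname{dist}(y,E)=o(|y|)$ on $S$.

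Put $Q_t=Dc_t(0)$, a bounded family of positive semidefinite matrices. For $q\in E$ we have $c_t(q)-c_t(0)=q+O(t)$. By Taylor's formula and (4),
$$|(I-Q_t)q|\le C\big(t+|q|^2/\sqrt t\big),\qquad q\in E,\tag{6}$$
the case $|q|>\sqrt t$ being trivial. Let $T_t$ be the span of the eigenvectors of $Q_t$ with eigenvalue at least $1/2$. Then $\operatorname{dist}(v,T_t)\le2|(I-Q_t)v|$ for all $v$.

*The dimension of $T_t$ stabilizes.* Apply (6) to a point of $E$ nearest to $y\in S$, square, and average. Since $2sQ_s\le\langle y^{\otimes2}\rangle_{0,s}$,
$$\|(I-Q_t)Q_s^{1/2}\|^2\le C\Big(\frac{t^2}s+\frac st+\frac{\langle\operatorname{dist}(y,E)^2\rangle_{0,s}}s\Big).$$
The last term tends to zero with $s$. For a fixed small $\varepsilon$, the right side is thus at most $1/8$ whenever $t$ is small and $\varepsilon^2\le s/t\le\varepsilon$. Then $|(I-Q_t)v|\le|v|/2$ on $T_s$, so $T_s\cap T_t^\perp=\{0\}$ and $\dim T_s\le\dim T_t$. By iteration this inequality holds for all $s\le\varepsilon t$. Hence $\dim T_t$ equals a constant $k$ for small $t$.

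*The set $E$ spreads in $k$ directions.* Let $V$ be a subspace of dimension less than $k$, and choose a unit vector $v\in T_s\cap V^\perp$. Then $\langle(v\cdot y)^2\rangle_{0,s}\ge s$. By the fourth moment bound, some $y\in S$ has $|y|\le C\sqrt s$ and $|v\cdot y|\ge\sqrt{s/2}$. This point is within $o(\sqrt s)$ of $E$. By induction, for every small $d$ there are $q_1,\dots,q_k\in E\cap B_d$ with $|q_1\wedge\dots\wedge q_k|\ge cd^k$.

*Conclusion.* Take $d=t^{3/4}$. By (6),
$$|(I-Q_s)v|\le Ct^{1/4}|v|\qquad\text{for }v\in\operatorname{span}(q_1,\dots,q_k),\quad t/2\le s\le t.$$
All these $T_s$ are within angle $Ct^{1/4}$ of this span. So $T_t$ converges to a subspace $T$ at rate $t^{1/4}$. Taking $t=|q|^{4/3}$ in (6) gives $\operatorname{dist}(q,T)\le C|q|^{4/3}$ on $E$, and hence $\operatorname{dist}(y,T)=o(|y|)$ on $S$.

The last display also gives $\operatorname{tr}Q_t\ge k-Ct^{1/4}$. Therefore
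$$t\,\partial_t\log u(0,t)=\frac{\langle|y|^2\rangle_{0,t}}{4t}\ge\frac k2-Ct^{1/4}.$$
Integration yields $u(0,t)\le Ct^{k/2}$. □

If $k=0$, then $p$ is isolated in $S$, and (2) and (5) hold with $\mathcal M=\{p\}$. For each $k\ge1$, the points given by the proposition are covered by countably many Lipschitz $k$-graphs, and $\mu\ll\mathcal H^k$ on them [19, Lemma 15.13 and Theorem 6.9]. Under (L) these two properties are assumed, and the tangency of $S$ holds almost everywhere by Rademacher's theorem.

Lipschitz graphs are covered by countably many $C^1$ graphs up to $\mathcal H^k$-null sets [13, 3.1.16]. By Lebesgue differentiation and Lusin's theorem, the nonisolated balanced points are therefore covered, up to a $\mu$-null set, by countably many sets of the following kind.

A *piece* is a compact subset $F$ of some $E_\Lambda$, contained in a $k$-dimensional $C^1$ graph $\Gamma$ with tangent spaces $T_q$, such that:

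- **(P1)** $\mu|_F=\theta\mathcal H^k|_F$ with $\theta$ positive and continuous, and $\mu(B(q,r))\asymp r^k$ uniformly for $q\in F$, $r\le1$.
- **(P2)** For each $q\in F$, the measures $r^{-k}\mu(q+r\,\cdot)$ converge weakly to $\theta(q)\mathcal H^k|_{T_q}$ as $r\to0$, and $\operatorname{dist}(y-q,T_q)=o(|y-q|)$ as $y\to q$ in $S$.

On a piece, $U(q,t)|b_t(q)|\le C$ uniformly for $t\le1$. The first two limits in (5) hold there, with $\theta$ in place of $\rho$.

A *density point* is a point $p\in F$ with $\mathcal H^k((\Gamma\setminus F)\cap B(p,r))=o(r^k)$. Almost every point of $F$ is one. An estimate that holds almost everywhere, with constants depending on the point, holds with uniform constants on compact subsets that exhaust $F$ up to a null set. These subsets are again pieces, and it suffices to treat each of them. We call this *shrinking $F$*.

**Notation.** At a density point $p$ we move the origin to $p$, identify $T_p$ with $\mathbb R^k$, and write $y=(y',y'')\in T_p\times T_p^\perp$. Fix $r_0$ such that $|y''|\le|y'|$ on $S\cap B_{r_0}$, and put $F_0=F\cap B_{r_0/2}$. The projection $F'$ of $F_0$ has Lebesgue density one at $0\in\mathbb R^k$. Constants may depend on $p$ unless they are called uniform.

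### 4.4. A first flatness estimate

**Proposition 4.3.** *At a density point of a piece, $|q''|\le C|q'|^{7/4}$ for $q\in F_0$.*

**Proof.** By (P2) and (4), the maps $z\mapsto r^{-1}c_{r^2}(rz)$ converge on the unit ball, with all derivatives, to $z\mapsto(z',0)$. Put
$$\Psi_r(z)=z''-r^{-1}c_{r^2}(rz)''.$$
For small $r$, the implicit function theorem shows that the zero set of $\Psi_r$ in $\{|z'|,|z''|\le1/2\}$ is the graph of a map $\gamma_r$. The derivatives of $\gamma_r$ are bounded independently of $r$, and $|z''-\gamma_r(z')|\le2|\Psi_r(z)|$. Since $\Psi_r(q/r)=-r\,b_{r^2}(q)''$, we obtain
$$|q''-r\gamma_r(q'/r)|\le2\Lambda r^2,\qquad q\in F\cap B_{r/2}.$$

For small $d$ take $r=d^{7/8}$, and let $P^d$ be the Taylor polynomial of degree six of $r\gamma_r(\cdot/r)$ at $0$. Both $r^2$ and $r(d/r)^7$ equal $d^{7/4}$. Hence $|q''-P^d(q')|\le Cd^{7/4}$ for $q\in F_0$ with $|q'|\le d$.

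By Lemma 7.1, the coefficients of order $i$ of $P^d-P^{2d}$ are $O(d^{7/4-i})$. Sum over dyadic $d$. The coefficients of $P^d$ of order $i\ge2$ are $O(d^{7/4-i})$, and those of order $i\le1$ converge at rate $d^{7/4-i}$. Thus $q''=\ell(q')+O(|q'|^{7/4})$ for an affine map $\ell$. Since $q''=o(|q'|)$ and $F'$ has density one, $\ell=0$. □

### 4.5. Analysis in $\mathbb R^k$

Fix a density point and let $\mu_0=\mu|_{B_{r_0}}$. Let $\sigma,\tau,\omega$ be the images under $y\mapsto y'$ of the measures
$$\mu_0,\qquad y''\mu_0,\qquad|y''|^2\mu_0.$$
They record mass, height and thickness. For a measure $\nu$ on $\mathbb R^k$ write $\nu_t=H_t*\nu$. The symbol $O_*(A)$ denotes a quantity bounded by $CA(1+|q'|/\sqrt t)^m$ for all $q\in F_0$ and $t\le1$, with some fixed $C$ and $m$.

Factor the kernel as
$$(4\pi t)^{-k/2}G_t(y-q)=H_t(y'-q')\,e^{-|y''-q''|^2/4t}.$$
We replace the last factor by $1$, using $1-e^{-x}\le\min(x,\sqrt x)$ and $|x|H_t(x)\le C\sqrt t\,H_{2t}(x)$. The contribution of $\mu-\mu_0$ is exponentially small in $1/t$. With
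$$\mathcal E(q,t)=t+t^{-3/2}\int|y''-q''|^2H_{2t}(y'-q')\,d\mu_0(y),$$
we get, for $q\in F_0$ and $t\le1$,
$$U(q,t)=\sigma_t(q')+O(\sqrt t\,\mathcal E),\tag{7}$$
$$U(q,t)\,b_t(q)'=2\nabla\sigma_t(q')+O(\mathcal E),\tag{8}$$
$$t\,U(q,t)\,b_t(q)''=\tau_t(q')-q''\sigma_t(q')+O(t\mathcal E).\tag{9}$$

If a positive measure satisfies $\nu(B_R)\le AR^d$ for all $R\ge\sqrt t$, summation over annuli gives
$$\nu_{2t}(x)\le CA\,t^{(d-k)/2}(1+|x|/\sqrt t)^d.\tag{10}$$
This applies to $\sigma$ with $d=k$. Together with Proposition 4.3 it shows that
$$\mathcal E(q,t)\le2t^{-3/2}\omega_{2t}(q')+O_*(t^{1/4}).\tag{11}$$

We will apply Lemma 7.3 with $X=F'\cup\{|x|\ge r_1\}$, where $r_1$ is small enough for its density hypothesis to hold. On $\{|x|\ge r_1\}$ the required bounds are automatic. Indeed, the functions $v_s$ of that lemma are $O(s^{-(k+1)/2})$, which is at most $Cs(|x|/\sqrt s)^{k+3}$ there.

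**Proposition 4.4.** *At a density point of a piece, $\omega(B_r)=O(r^{k+3})$.*

**Proof.** The function $w(r)=r^{-k-2}\omega(B_r)$ is bounded on $(0,\infty)$. Suppose that $w(r)/r$ is not.

*Choice of scales.* Put $\psi_j(r)=\min(1/r,\,j^2r)$. The numbers $\sup_rw(r)\psi_j(r)$ are finite and tend to infinity. Choose $r_j$ at which $w\psi_j$ is at least half its supremum. Then $A_j=w(r_j)/r_j\to\infty$ and $r_j\to0$. Since $\psi_j(r_j)/\psi_j(R)\le\max(R/r_j,\,r_j/R)$,
$$\omega(B_R)\le2A_jR^{k+3}\max(1,\,r_j^2/R^2)\qquad\text{for all }R>0.\tag{12}$$
The measures $\omega^j=\omega(r_j\,\cdot)/(A_jr_j^{k+3})$ thus satisfy
$$\omega^j(B_1)=1,\qquad\omega^j(B_R)\le2\max(R^{k+3},R^{k+1}).$$
Along a subsequence they converge weakly to a nonzero measure $\omega^\infty$ with the same upper bound.

*Compactness.* By (8) and (10)–(12),
$$\nabla\sigma_t(q')=O_*\big(A_j\max(1,\,r_j^2/t)\big)$$
uniformly in $j$. Lemma 7.3 shows that
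$$V_j(x,t)=A_j^{-1}(\nabla\sigma_{r_j^2t})(r_jx)$$
is locally bounded on $\mathbb R^k\times(0,\infty)$, uniformly in $j$. These functions solve the heat equation, so a subsequence converges locally uniformly to a solution $V$.

*The limiting equation.* Fix $(x,t)$. Put $s=r_j^2t$, and choose $q=q_j\in F_0$ with $q'/r_j\to x$. We refine (8) using
$$e^{-|y''-q''|^2/4s}=1-\frac{|y''|^2}{4s}+O\Big(\frac{|q''|^2+|q''||y''|+|y''|^2\min(1,|y''|^2/s)}s\Big).$$
Each term in the last numerator contributes to $U(q,s)b_s(q)'$ at most $Cs^{-3/2}$ times its integral against $H_{2s}(y'-q')\,d\mu_0$.

The first contribution is $O(r_j^{1/2})$ by Proposition 4.3. The second is $O(A_j^{1/2}r_j^{1/4})$ by Cauchy–Schwarz. The third is $o(A_j)$: on $|y'|\le Kr_j$ the minimum tends to zero uniformly by (P2), and by (12) the rest is an arbitrarily small multiple of $A_j$ when $K$ is large. Hence
$$U(q,s)\,b_s(q)'=2\nabla\sigma_s(q')-\frac1{2s}\nabla\omega_s(q')+o(A_j).$$
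The left side is bounded. Dividing by $A_j$ and passing to the limit gives
$$4t\,V(x,t)=\nabla(H_t*\omega^\infty)(x).$$

Thus both $V$ and $tV$ solve the heat equation, which forces $V=0$. So $H_t*\omega^\infty$ is constant in $x$ for every $t$, and $\omega^\infty$ is a nonzero multiple of Lebesgue measure. This contradicts $\omega^\infty(B_R)\le2R^{k+1}$ for $R<1$. □

It follows from (10) and (11) that $\mathcal E=O_*(1)$. By (8) and Lemma 7.3, for every $K$,
$$|D^j\sigma_t(x)|\le C_{j,K}\,t^{(1-j)/2},\qquad|x|\le K\sqrt t,\quad j\ge1.\tag{13}$$
In particular $\partial_t\sigma_t(0)=O(t^{-1/2})$. Since $\sigma_t(0)\to\theta(p)$, we have $\sigma_t(x)=\theta(p)+O(\sqrt t)$ for $|x|\le K\sqrt t$. By (7), $|U(q,t)-\theta(p)|\le C\sqrt t$ whenever $q\in F$ and $|q-p|\le\sqrt t$.

Shrink $F$ to make this estimate and Proposition 4.4 uniform. Then, for $p,q\in F$ and $r,t\le1$,
$$\begin{gathered}\int_{B(q,r)}\operatorname{dist}(y-q,T_q)^2\,d\mu\le Cr^{k+3},\\ |U(q,t)-\theta(q)|\le C\sqrt t,\qquad|\theta(p)-\theta(q)|\le C|p-q|.\end{gathered}\tag{14}$$
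The last inequality follows by comparing both values of $\theta$ with $U(q,|p-q|^2)$.

### 4.6. Construction of the manifold

**Proposition 4.5.** *At a density point of a piece satisfying* (14), *for every small $r$ there is a polynomial $P_r:T_p\to T_p^\perp$ of degree at most two such that*
$$|q''-P_r(q')|\le Cr^2\quad(q\in F_0,\ |q'|\le r),\qquad|\operatorname{tr}D^2P_r|\le C.$$
*Moreover, $|D^jP_r|\le Cr^{7/4-j}$ on $B_r$.*

**Proof.** By (7) and (14), $\sigma_t(q')=\theta(p)+O_*(\sqrt t)$. Since $|q''|\le|q'|$, equation (9) becomes
$$\tau_t(q')=\theta(p)\,q''+O_*(t).\tag{15}$$
Thus $v_t=\tau_{2t}-\tau_t$ is $O_*(t)$ on $F'$. Lemma 7.3 gives $|D^jv_t(x)|\le C_{j,K}t^{1-j/2}$ for $|x|\le K\sqrt t$. Summing over the times $t,2t,4t,\dots$ up to order one yields
$$|D^j\tau_t(x)|\le C_{j,K}\,t^{1-j/2},\qquad|x|\le K\sqrt t,\quad j\ge3.\tag{16}$$
By the heat equation and the case $j=4$,
$$v_t(0)=\int_t^{2t}\operatorname{tr}D^2\tau_s(0)\,ds=t\operatorname{tr}D^2\tau_t(0)+O(t).$$
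So $\operatorname{tr}D^2\tau_t(0)$ is bounded.

Let $P_r$ be the quadratic Taylor polynomial of $\tau_{r^2}/\theta(p)$ at $0$. The approximation follows from (15) and (16). The last claim follows from Proposition 4.3 and Lemma 7.1. □

**Proposition 4.6.** *A piece is covered, up to a null set, by countably many $k$-dimensional $C^2$ graphs.*

**Proof.** We may assume (14). In fixed coordinates let $\Gamma$ be the graph of $g$, and let $F$ be its part over $Z\subset\mathbb R^k$. Put $a=(I+Dg^TDg)^{-1}$.

*Change of coordinates.* Let $p=(x,g(x))$ be a density point, and put $Jv=(v,Dg(x)v)$. For $q=(\xi,g(\xi))\in F$ write
$$q-p=J(\xi-x)+(0,z),\qquad z=g(\xi)-g(x)-Dg(x)(\xi-x).$$
The map sending $z$ to the projection of $(0,z)$ on $T_p^\perp$ is a linear isomorphism. Let $W$ be its inverse. In the notation of Section 4.3, $z=Wq''$. Proposition 4.3 therefore gives
$$|g(\xi)-g(x)-Dg(x)(\xi-x)|\le C|\xi-x|^{7/4},\qquad\xi\in Z,\tag{17}$$
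and $q'=J(\xi-x)+O(|\xi-x|^{7/4})$. For a large fixed $K$ define
$$P_{x,r}(\xi)=g(x)+Dg(x)(\xi-x)+WP_{Kr}\big(J(\xi-x)\big).$$
Replacing $q'$ by $J(\xi-x)$ in $P_{Kr}$ costs $O(r^{3/4}r^{7/4})$. Since $a(x)=(J^TJ)^{-1}$, Proposition 4.5 gives
$$\begin{gathered}|g-P_{x,r}|\le Cr^2\ \text{ on }Z\cap B(x,r),\\ |\operatorname{tr}(a(x)D^2P_{x,r})|\le C,\qquad|D^2P_{x,r}|\le Cr^{-1/4}.\end{gathered}\tag{18}$$

Up to a null set, $Z$ is a countable union of compact sets $Y$ with the following property: for $x\in Y$ and $r\le r_Y$, estimates (17) and (18) hold uniformly and $Z$ fills at least half of $B(x,r)$. Fix such a $Y$. By (17) and Lemma 7.1, $Dg|_Y$ is $3/4$-Hölder. Extend it to a bounded $3/4$-Hölder matrix field, and use this field to redefine $a$ outside $Y$. Then $a$ is $3/4$-Hölder and uniformly elliptic.

*Gluing.* Let $B$ be a ball of radius $r_Y/20$ centered in $Y$. For small $\varepsilon$ put $d(\xi)=\max(\varepsilon,\operatorname{dist}(\xi,Y))$. Take a Whitney partition of unity $\{\varphi_i\}$ for $d$ [13, 3.1.13]. The supports have bounded overlap and lie in balls $B(\xi_i,d_i/2)$, where $d_i=d(\xi_i)$, and $|D^j\varphi_i|\le C_jd_i^{-j}$. Let $z_i\in Y$ be nearest to $\xi_i$, and set on $B$
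$$P_i=P_{z_i,9d_i},\qquad g_\varepsilon=\sum_i\varphi_iP_i.$$

If the supports of $\varphi_i$ and $\varphi_l$ meet, then $1/3\le d_i/d_l\le3$ and $B(z_i,d_i)\subset B(z_l,9d_l)$. By (18) and Lemma 7.1, $|D^j(P_l-P_i)|\le Cd_i^{2-j}$ on the support of $\varphi_i$. There we have $D^2g_\varepsilon=D^2P_i+O(1)$, and hence
$$|\operatorname{tr}(aD^2g_\varepsilon)|\le C+Cd_i^{3/4}d_i^{-1/4}\le C.$$
Also $|g_\varepsilon|\le C$ on $B$, and $|g_\varepsilon-g|\le C\varepsilon^2$ on $Y\cap B$.

For continuous uniformly elliptic $a$, the interior estimate [15, Theorem 9.11] states that
$$\|g_\varepsilon\|_{W^{2,2}(\frac12B)}\le C\big(\|g_\varepsilon\|_{L^2(B)}+\|\operatorname{tr}(aD^2g_\varepsilon)\|_{L^2(B)}\big).$$
A weak limit as $\varepsilon\to0$ is therefore a $W^{2,2}$ function equal to $g$ almost everywhere on $Y\cap\frac12B$. Every $W^{2,2}$ function agrees with a $C^2$ function outside a set of arbitrarily small measure [10,18]. This proves the proposition. □

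By (14), $\theta$ is Lipschitz, so it agrees with a $C^1$ function outside a set of arbitrarily small measure. After a last shrinking we may assume that $\Gamma=\mathcal M$ is $C^2$ and that $\theta=\rho|_F$ with $\rho\in C^1(\mathcal M)$. Restricting $\mathcal M$ to a neighborhood of $F$ makes $\rho$ positive.

### 4.7. Identification of the limit

It remains to show that the mass outside $F$ does not affect the limit. This does not follow from (2), since a mass of order $r^{k+1}$ at distance $r$ can already change $b_{r^2}$ by a constant.

**Proposition 4.7.** *Let $F$ be a piece satisfying* (14), *with $\Gamma=\mathcal M$ of class $C^2$ and $\theta=\rho|_F$ for a positive $\rho\in C^1(\mathcal M)$. Then* (2) *and* (5) *hold at every density point.*

**Proof.** The measures $\mu$ and $\rho\operatorname{vol}_{\mathcal M}$ agree on $F$. By density and (P2), both give $B_r\setminus F$ mass $o(r^k)$. This proves (2). In (5), only the limit of $b_t$ remains.

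*Thickness.* By (P2) and the density of $F'$, every point of $S\cap B_{2r}$ is within $o(r)$ of $F$. For fixed $\varepsilon$ and small $r$, this set is therefore covered by $C\varepsilon^{-k}$ balls $B(q,\varepsilon r)$ with $q\in F$. On such a ball,
$$\operatorname{dist}(y,\mathcal M)\le\operatorname{dist}(y-q,T_q)+C\varepsilon^2r^2.$$
By (14),
$$\int_{B_{2r}}\operatorname{dist}(y,\mathcal M)^2\,d\mu\le C\varepsilon^3r^{k+3}.$$
As $|y''|\le\operatorname{dist}(y,\mathcal M)+Cr^2$ on $B_{2r}$, we get $\omega(B_r)=o(r^{k+3})$. By (11), $\mathcal E(q,t)\to0$ as $t\to0$, uniformly for $|q'|\le K\sqrt t$.

*Mass and height.* Evaluate $\rho$, $\nabla_{\mathcal M}\rho$, $\mathrm{II}$ and $\mathbf h$ at $p=0$, and set
$$\phi_r(x,t)=\frac{\sigma_{r^2t}(rx)-\rho}r-\nabla_{\mathcal M}\rho\cdot x,$$
$$\chi_r(x,t)=\frac{\tau_{r^2t}(rx)}{r^2}-\rho\big(\tfrac12\mathrm{II}(x,x)+t\,\mathbf h\big).$$
Both solve the heat equation, and both are locally bounded on $\mathbb R^k\times(0,\infty)$ as $r\to0$. For $\phi_r$ this was shown after (13). For $\chi_r$, the third derivatives in $x$ are locally bounded by (16). Its values on $B_1\cap r^{-1}F'$ are bounded by (15) and $|q''|\le C|q'|^2$. Lemma 7.1 then bounds its quadratic Taylor polynomial.

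Let $\phi,\chi$ be locally uniform limits along a sequence $r\to0$. Given $(x,t)$, choose $q\in F_0$ with $q'/r\to x$. Then
$$\theta(q)=\rho+r\nabla_{\mathcal M}\rho\cdot x+o(r),\qquad q''=\tfrac12r^2\,\mathrm{II}(x,x)+o(r^2).$$
Equations (7) and (14) give $|\phi(x,t)|\le C\sqrt t$. Equation (9) and the uniform bound on $U|b_t|$ give $|\chi(x,t)|\le Ct$. These constants do not depend on $(x,t)$, because the terms containing $\mathcal E$ vanish in the limit.

Thus $\phi$ and $\chi$ are solutions of the heat equation that are bounded on finite time strips and have zero initial data. They vanish identically. So $\phi_r$ and $\chi_r$ tend to zero locally uniformly, together with their derivatives. At $(x,t)=(0,1)$ this says
$$\nabla\sigma_{r^2}(0)\to\nabla_{\mathcal M}\rho,\qquad r^{-2}\tau_{r^2}(0)\to\rho\,\mathbf h.$$
Equations (8) and (9) at $q=0$ now give $\rho\,b_t(0)\to2\nabla_{\mathcal M}\rho+\rho\,\mathbf h$. □

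This completes the proof of Theorem 3.1.

## 5. Nonsmooth probability distributions

Theorem 3.1 reduces convergence to an upper bound, which is often easy to check.

**Theorem 5.1.** *Alternative* (A) *holds $\mu$-almost everywhere in each of the following cases.*

(i) *Condition* (L) *holds, the local graph functions have derivatives of bounded variation, and the density is bounded and of bounded variation in these charts.*

(ii) *$\mu$ is the normalized weight of a compactly supported integral $k$-varifold in $\mathbb R^N$, $1\le k<N$, whose first variation is given by a mean curvature $\mathbf h\in L^s(\mu)$ with $s>k$ and $s\ge2$.*

Case (i) includes the boundary of every convex body and every compact $C^{1,1}$ submanifold, with densities that may jump or vanish. Case (ii) allows multiplicities, self-intersections and branch points.

**Proof.** At almost every $p$ we have $u(p,t)\asymp t^{k/2}$. So it suffices to prove
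$$\int(y-p)\,G_t(y-p)\,d\mu(y)=O(t^{1+k/2}).\tag{19}$$

(i) Locally $\mu$ is the image of $w(\xi)\,d\xi$ under $\xi\mapsto(\xi,g(\xi))$, where $w$ and $Dg$ are bounded and of bounded variation. Such functions are differentiable in the $L^1$ sense almost everywhere [12, Section 6.1]. Hence, at almost every $x$, the mean of $|w-w(x)|+|Dg-Dg(x)|$ over $B(x,r)$ is $O(r)$. Integration along rays shows that the mean of $|g-\ell|$ is $O(r^2)$, where $\ell$ is the affine Taylor polynomial of $g$ at $x$.

The map $v\mapsto vG_t(v)$ has derivative bounded by $CG_{2t}(v)$. Replacing $g$ by $\ell$ and $w$ by $w(x)$ on a small ball around $x$ therefore changes the integral in (19) by $O(t^{1+k/2})$. The new integral over this ball vanishes by symmetry, and the rest is exponentially small.

(ii) The monotonicity formula [25, Section 17] gives $\mu(B(q,r))\asymp r^k$ uniformly for $q\in S$ and $r\le1$, so (D) holds. The varifold is $C^2$-rectifiable by [21]. For $C^2$-rectifiable integral varifolds with $\mathbf h\in L^2$, height and tilt decay quadratically [24, Theorem 3.1]. That is, at almost every $p$,
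$$\int_{B(p,r)}\Big(r^{-2}\operatorname{dist}(y-p,T_p)^2+|\Pi_y-\Pi_p|^2\Big)\,d\mu=O(r^{k+2}).$$
By Cauchy–Schwarz, the first term bounds the normal part of (19).

For $e\in T_p$, the first variation of the field $G_t(y-p)\,e$ gives
$$\int\Pi_ye\cdot(y-p)\,G_t(y-p)\,d\mu=2t\int\mathbf h\cdot e\;G_t(y-p)\,d\mu.$$
At a Lebesgue point of $\mathbf h$ this is $O(t^{1+k/2})$. By the tilt bound, replacing $\Pi_ye$ by $e$ costs the same amount. □

Now let $\mu=\rho\operatorname{vol}_{\mathcal M}$ on a compact $C^2$ manifold without boundary, with $\rho$ positive and $C^1$. The estimate in (i) is then uniform in $p$, and (14) follows from Taylor's formula. Every point is a density point of a piece, namely a small closed coordinate ball. So Proposition 4.7 gives (A) everywhere. Taking $\rho=1/\operatorname{vol}(\mathcal M)$ recovers [5, Theorem 3.1].

In the other direction, (B) holds almost everywhere for any measure with $\mu(B(p,r))\asymp r^d$ on its support and $d$ not an integer. It also holds almost everywhere for normalized arc length on a compact $C^1$ curve that meets every $C^2$ curve in a set of length zero.

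### 5.1. The standing assumption

Some assumption such as (D) or (L) is needed. Put $h_j=2^{-j^2}$ for $j\ge1$. Let $\mu$ be proportional to the product of Lebesgue measure on $[-1,1]$ with $\delta_0+\sum_jh_j\delta_{h_j}$. At $p=(x,0)$ with $|x|<1$, the first component of $b_t(p)$ tends to zero. The second is
$$\frac{\sum_j(h_j^2/t)\,e^{-h_j^2/4t}}{1+\sum_jh_je^{-h_j^2/4t}}.$$
This is bounded because $(h_j)$ is lacunary. It is at least $e^{-1/4}/2$ at $t=h_j^2$, and it tends to zero along $t=h_jh_{j+1}$. So on a set of positive measure the graph Laplacian is bounded and has no limit.

## 6. Uniform convergence

**Theorem 6.1.** *Wherever* (A) *holds, both limits in* (3) *are uniform, in probability, over $\{f:\|f\|_{C^3(\mathbb R^N)}\le1\}$.*

**Proof.** The quadratic Taylor polynomial of $f$ at $p$ is a bounded linear combination of finitely many monomials, and (3) applies to each of them. The remainder is at most $Cf_0$ in absolute value, where $f_0(y)=|y-p|^3$. Since the weights are positive, the contribution of the remainder is at most $C$ times the absolute value of that of $f_0$. This tends to zero by (3). □

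## 7. Auxiliary results

### 7.1. Propagation of smallness

The first lemma is the Remez inequality in several variables [7], combined with equivalence of norms on polynomials.

**Lemma 7.1.** *Let $P$ be a polynomial on $\mathbb R^k$ of degree at most six. If $|P|\le\varepsilon$ on at least half of $B(x,r)$, then $|D^jP|\le C_{k,K}\,\varepsilon r^{-j}$ on $B(x,Kr)$.*

The second is a form of the classical two-constants theorem.

**Lemma 7.2.** *For each $\eta\in(0,1)$ there is $\delta=\delta(k,\eta)>0$ with the following property. Let $v$ be entire on $\mathbb C^k$, with $|v|\le M$ on the complex ball of radius $2R$ about $0$. Suppose that $|v|\le\varepsilon$, where $0<\varepsilon\le M$, on a subset of the real ball $B_R$ of relative measure at least $1-\delta$. Then $|v|\le\varepsilon^{1-\eta}M^\eta$ on the real ball $B_{R/2}$.*

**Proof.** We may take $R=1$ and $\varepsilon<M$. Fix $x\in B_{1/2}$. By polar coordinates about $x$, there is a real unit vector $e$ such that
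$$I=\{\zeta\in(-\tfrac12,\tfrac12):|v(x+\zeta e)|>\varepsilon\}$$
has length at most $C\delta^{1/k}$. The function
$$\psi(\zeta)=\frac{\log(|v(x+\zeta e)|/M)}{\log(M/\varepsilon)}$$
is subharmonic and nonpositive on the disc $|\zeta|<1/2$. It is at most $-1$ on the real diameter outside $I$. In each half-disc, $-\psi$ is therefore at least the harmonic measure of that part of the diameter.

Choose a small circle about $0$ on which the whole diameter has harmonic measure at least $1-\eta/2$. The harmonic measure of $I$ is at most $\min(1,|I|/|\operatorname{Im}\zeta|)$. Its mean over the circle is at most $\eta/2$ if $\delta$ is small. The sub-mean value inequality gives $\psi(0)\le-(1-\eta)$. □

### 7.2. A bound for solutions of the heat equation

**Lemma 7.3.** *There is $\delta=\delta(k)>0$ with the following property. Let $X\subset\mathbb R^k$ be measurable, with relative measure at least $1-\delta$ in every ball centered at $0$. Let $\nu$ be a finite signed measure, and let the family $v_s$ be either $\partial_{x_l}\nu_s$ or $\nu_{2s}-\nu_s$. Suppose that, for some $A,t>0$ and $m\ge0$,*
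$$|v_s(x)|\le A\,(t/s)^m(1+|x|/\sqrt s)^m\qquad\text{for }x\in X,\quad0<s\le t.$$
*Then $|D^jv_t(x)|\le CAt^{-j/2}$ for $|x|\le K\sqrt t$, where $C$ depends only on $k,m,j,K$.*

Vector-valued families are treated one component at a time.

**Proof.** Put
$$A_s=A(t/s)^m,\qquad M(s)=\sup_x|v_s(x)|\,e^{-|x|^2/32s}.$$
Since $\nu$ is finite, $M(s)$ grows at most like a power of $1/s$.

In the two cases we have, respectively,
$$v_s=H_{s/2}*v_{s/2},\qquad v_s=(H_{s/2}+H_s)*v_{s/2}.$$
For $z=x+iy$ and real $\xi$,
$$|H_s(z-\xi)|=H_s(x-\xi)\,e^{|y|^2/4s},\qquad|v_{s/2}(\xi)|\le M(s/2)\,e^{|x|^2/8s}e^{|x-\xi|^2/8s}.$$
Hence $v_s$ extends to an entire function with
$$|v_s(z)|\le CM(s/2)\,e^{|z|^2/2s}.\tag{20}$$

Take $\eta=2^{-10}$ and the corresponding $\delta$ from Lemma 7.2. For real $x$, apply that lemma with $R=2|x|+\sqrt s$ and $\varepsilon=A_s(1+R/\sqrt s)^m$. By (20),
$$|v_s(x)|\le\varepsilon^{1-\eta}\big(\varepsilon+CM(s/2)e^{16|x|^2/s}\big)^\eta\le\varepsilon+C\varepsilon^{1-\eta}M(s/2)^\eta e^{|x|^2/64s}.$$
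The weight in the definition of $M(s)$ absorbs both the last exponential and the polynomial factor in $\varepsilon$. Thus
$$M(s)\le C\big(A_s+A_s^{1-\eta}M(s/2)^\eta\big).$$

Let $s_i=2^{-i}t$ and $Y_i=\max(1,M(s_i)/A_{s_i})$. Then $Y_i\le CY_{i+1}^\eta$ with $C=C(k,m)\ge1$, while $\log Y_i=O(i+1)$. Iteration gives
$$\log Y_1\le\frac{\log C}{1-\eta}+\eta^i\log Y_{i+1},$$
and the last term tends to zero. So $M(t/2)\le CA$. The conclusion follows from (20) with $s=t$ and Cauchy's estimates. □
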